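# MaxEnt RL is Robust to Rewards: What Does It Take to Prove It?

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum entropy reinforcement learning (MaxEnt RL) pays an agent a bonus for acting randomly. Eysenbach and Levine showed that the resulting objective equals the worst-case return over a fixed set of reward functions. Existing proofs of this result and its variants rely on a variational formula for entropy or on convex duality. In this paper, we prove it directly from two facts: (1) a likelihood ratio has mean at most one, and (2) $\log x\le x-1$. The proof consists of two displayed lines and cites no lemma. It holds policy by policy, for discrete or continuous actions, without full support. The same approach gives a short proof that MaxEnt RL solves the meta-POMDP. The technique is the classical proof of Gibbs' inequality, so the simplification comes from removing machinery and involves no new inequality.

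## 1 Introduction

Reinforcement learning (RL) judges a policy by its expected return. MaxEnt RL also credits the policy with the entropy of its actions. Eysenbach and Levine [1] explained this extra term through a game. An adversary picks a policy $q$ and replaces the reward $r(s,a)$ by $r(s,a)-\log q(a\mid s)$. Their main theorem [1, Theorem 5.2] says that the return an agent can guarantee against this adversary is exactly its MaxEnt objective. Later work has extended the result to other regularizers and other adversaries [2–7].

These extensions are mostly written in the language of convex conjugates, and the original proof imports its key step from the literature on prediction games. We therefore ask: *how much of this machinery does the theorem need?*

We show that it needs none of it. We compare an arbitrary adversary with the adversary that copies the agent, along the same trajectory. The difference between their returns is bounded below by a quantity whose mean is visibly nonnegative. No optimization problem has to be solved, and no property of entropy is used beyond its definition.

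Our claim of simplicity has a limit. The argument uses fewer tools than any proof of the theorem that we know in the RL literature. However, the one-step case of the theorem is Gibbs' inequality, and there our argument coincides with the textbook proof [10, 11]. We do not improve on that proof. A reader who already regards it as a proof of the RL theorem should view ours as a streamlined version of it.

## 2 Preliminaries

We first fix notation and then review the existing proofs. An episode is a trajectory $\tau=(s_1,a_1,\dots,s_T,a_T)$ with $s_1\sim p_1$, $a_t\sim\pi(\cdot\mid s_t)$ and $s_{t+1}\sim p(\cdot\mid s_t,a_t)$. States and actions lie in arbitrary measurable spaces, and all functions are measurable. A policy is a conditional density with respect to a fixed $\sigma$-finite measure $da$, such as counting or Lebesgue measure. We write $\Pi$ for the set of all policies and put $\log 0=-\infty$. The reward $r$ is real-valued unless stated otherwise.

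As in [1, Section 2], the MaxEnt objective is

$$
J(\pi,r)=\mathbb E_\pi\Big[\sum_{t=1}^T r(s_t,a_t)\Big]+\mathcal H_\pi[a\mid s]\triangleq\mathbb E_\pi[G],
\qquad
G\triangleq\sum_{t=1}^T\big(r(s_t,a_t)-\log\pi(a_t\mid s_t)\big).
$$

We assume only that this expectation exists. It may be infinite. Our one analytic tool is

$$
\log x\le x-1\qquad(x\ge0),\tag{1}
$$

with equality only at $x=1$. This is trivial at $x=0$, and for $x>0$ it follows from $x-1-\log x=\int_1^x(1-1/u)\,du$.

Earlier work reaches reward robustness by three routes.

**Prediction games:** The original proof [1, Appendix B.1] quotes the log-loss characterization of maximum entropy from Grünwald and Dawid [8], passes to a conditional version, and substitutes that into the RL objective. The characterization rests on the information inequality, which [8] quotes from Cover and Thomas [9], who derive it from Jensen's inequality. The printed proof is short because the work lies in this chain of citations. It also carries a maximum over $\pi$ on every line, so it needs a small adjustment to give the stated identity for each policy.

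**Convex duality:** Husain et al. [3] use Fenchel duality and a minimax theorem. Conjugate functions also underlie the analyses in [2, 4, 6, 7], sometimes combined with optimality conditions for the adversary's constrained problem. This route handles other regularizers, but it requires more background and comes with side conditions, such as full support in [2] and finite spaces in [4].

**Policy-dependent sets:** Derman et al. [5] let the adversary add any amount in $[-\log\pi(a\mid s),\infty)$ to each reward. The worst case is then immediate. However, this set changes with $\pi$, so the observation does not prove the theorem of [1], in which one set serves all policies.

## 3 Why Should the Adversary Copy the Agent?

The agent faces the following problem.

**Definition 3.1** ([1]). The *robust set* of $r$ is

$$
R_r=\{\,r'(s,a)=r(s,a)-\log q(a\mid s)\;:\;q\in\Pi\,\}.
$$

The *robust-reward objective* of $\pi$ is its smallest expected return over $r'\in R_r$.

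An adversary that copies the agent, choosing $q=\pi$, makes the return equal to $G$. The only question is whether some other $q$ does more damage.

A betting picture, in the spirit of Kelly [12], suggests the answer. Imagine a bookmaker who knows $\pi$ and offers fair odds on the agent's next action: a dollar placed on $a$ returns $1/\pi(a\mid s)$ dollars if $a$ is taken. The adversary spreads one dollar according to $q$ and collects $L=q(a\mid s)/\pi(a\mid s)$. Since the odds are fair, its profit $L-1$ cannot be positive on average.

Meanwhile, switching from $\pi$ to $q$ lowers the agent's reward by exactly $\log L$. By (1), this damage never exceeds the profit, so it cannot be positive on average either. The same link between ratios of mean at most one and logarithmic optimality appears in the theory of numeraires [13].

## 4 A Direct Proof for Adversarial Games

We now turn the betting picture into a proof and illustrate it on a bandit. Appendix A treats temperatures and larger robust sets.

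### 4.1 The MaxEnt Objective is a Worst-Case Return

**Theorem 4.1** (Eysenbach and Levine [1, Theorem 5.2]). *For every policy $\pi$,*

$$
J(\pi,r)=\min_{r'\in R_r}\ \mathbb E_\pi\Big[\sum_{t=1}^T r'(s_t,a_t)\Big].
$$

*Proof.* Let $r'=r-\log q$ with $q\in\Pi$, and put $L_t=q(a_t\mid s_t)/\pi(a_t\mid s_t)$. Since $a_t$ is drawn from $\pi(\cdot\mid s_t)$, the denominator is almost surely positive, and

$$
\mathbb E_\pi[L_t\mid s_t]=\int_{\{a\,:\,\pi(a\mid s_t)>0\}}q(a\mid s_t)\,da\le1.\tag{2}
$$

By (1), almost surely,

$$
\sum_{t=1}^T r'(s_t,a_t)=G-\sum_{t=1}^T\log L_t\ \ge\ G+\sum_{t=1}^T(1-L_t).\tag{3}
$$

Taking expectations shows that the expected return under $r'$ is at least $\mathbb E_\pi[G]=J(\pi,r)$. The choice $q=\pi$ makes every $L_t$ equal to one and gives equality. $\square$

Infinite values cause no difficulty. Each $L_t$ is nonnegative, and hence integrable by (2). If $J(\pi,r)>-\infty$, then (3) shows that every expected return in the theorem exists in $(-\infty,\infty]$. If $J(\pi,r)=-\infty$, the minimum is read over those expected returns that exist, and $q=\pi$ attains $-\infty$.

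Because the two objectives agree at every policy, they have the same optimal value and the same maximizers over any class of policies.

### 4.2 A Two-Armed Example

Take the bandit of [1, Section 5.2], whose arms pay $2$ and $1$. Let $\pi=(\tfrac12,\tfrac12)$, so that $J(\pi,r)=\tfrac32+\log2\approx2.19$. Suppose the adversary tries $q=(\tfrac34,\tfrac14)$.

| Arm | Ratio $L$ | Profit $L-1$ | Damage $\log L$ |
|---|---|---|---|
| 1 | $3/2$ | $0.5$ | $0.405$ |
| 2 | $1/2$ | $-0.5$ | $-0.693$ |
| Mean | $1$ | $0$ | $-0.144$ |

On each arm the damage is below the profit, and the profits cancel. The deviation raises the agent's expected reward to about $2.34$.

### 4.3 Could We Use Less?

The proof uses the normalization of $q$ and inequality (1). Without the first, the adversary could scale $q$ up and lower the reward without limit.

The second is itself a limiting case of the theorem. Fix $x>0$. For small $\delta>0$, take a two-armed bandit with $r=0$, $\pi=(\delta,1-\delta)$ and $q=(\delta x,1-\delta x)$. The theorem gives

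$$
\delta\log x+(1-\delta)\log\frac{1-\delta x}{1-\delta}\le0.
$$

With $h=\delta/(1-\delta)$, this reads $\log x\le-h^{-1}\log\big(1-h(x-1)\big)$. The right side tends to $x-1$ as $h\to0$, which recovers (1). This is no formal lower bound on the length of a proof, but it shows that our one tool is already contained in the statement.

## 5 A Direct Proof for Partially Observed Environments

The other headline result of [1] concerns the *meta-POMDP*, in which an agent repeats episodes until it reproduces a hidden target trajectory drawn from a density $p(\tau)$. As in [1], we write $\pi(\tau)$ for the trajectory density of a policy, with all densities taken with respect to a common measure. The agent minimizes

$$
\mathrm{Regret}_p(\pi)=\mathbb E_{\tau\sim p}\big[1/\pi(\tau)\big].
$$

The optimal density is proportional to $\sqrt p$, a rule known from memoryless search [14, 15]. The proof in [1] uses Lagrange multipliers and a lemma that splits trajectory rewards into per-step rewards. Likelihood ratios replace both steps. We use the reward that appears, up to a constant, in [1, Appendix A.3]. As there, it may take the value $-\infty$.

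**Lemma 5.1** ([1, Lemma 4.1]). *Suppose that a policy $\pi^\ast$ satisfies $\pi^\ast(\tau)=\sqrt{p(\tau)}/Z$ for a constant $Z$. Then the meta-POMDP and MaxEnt RL with reward $r(s,a)=\log\pi^\ast(a\mid s)$ have the same solutions.*

*Proof.* Given $\pi$, put $M=\pi^\ast(\tau)/\pi(\tau)$ and $N=\pi(\tau)/\pi^\ast(\tau)$. As in (2), $\mathbb E_\pi[M]\le1$ and $\mathbb E_{\pi^\ast}[N]\le1$. The dynamics cancel in $M$, so $G=\log M$ almost surely under $\pi$. We use (1) together with $1/x\ge2-x$, which restates $(1-x)^2\ge0$:

$$
J(\pi,r)=\mathbb E_\pi[\log M]\le\mathbb E_\pi[M-1]\le0,
$$

$$
\mathrm{Regret}_p(\pi)=Z^2\,\mathbb E_{\pi^\ast}[1/N]\ge Z^2\,\mathbb E_{\pi^\ast}[2-N]\ge Z^2.
$$

Both scalar inequalities are strict away from $1$. Hence each bound is attained exactly when its ratio equals one almost surely under the policy in the expectation. Since both densities have total mass one, this means in either case that $\pi(\tau)=\pi^\ast(\tau)$ almost everywhere. The policy $\pi^\ast$ attains both bounds, so the two solution sets coincide. $\square$

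## 6 Discussion

The reward robustness of MaxEnt RL comes down to the fact that a fair bet has no expected profit. Applying (1) along a trajectory turns this fact into the full theorem, without a variational formula, Jensen's inequality or duality. The argument is tailored to Shannon entropy. For general convex regularizers, conjugate functions [3, 4] remain the natural way to find the robust set.

## A Extensions of Theorem 4.1

This appendix is not needed for the main result. It shows that the later variants for policy entropy also follow without duality.

### A.1 Larger Robust Sets

Equation (2) needs only $q\ge0$ and $\int q(a\mid s)\,da\le1$. The proof therefore applies unchanged when $R_r$ is enlarged to all $r'$ satisfying $\int e^{r(s,a)-r'(s,a)}\,da\le1$ for every $s$. Sets of this form appear in [1, Appendix B.3] and [4, Proposition 1].

### A.2 Temperatures and Budgets

Fix a temperature $\alpha>0$ and a budget $\epsilon\ge0$. The objective with entropy weight $\alpha$ is $J_\alpha(\pi,r)=\alpha J(\pi,r/\alpha)$. For a reward $r'$ with values in $(-\infty,\infty]$, define

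$$
c_{r'}(s)=\alpha\log\int e^{(r(s,a)-r'(s,a))/\alpha}\,da.
$$

Let $R^{\alpha,\epsilon}_r(\pi)$ consist of those $r'$ for which $c_{r'}$ is real-valued and $\sum_t c_{r'}(s_t)$ is integrable under $\pi$ with mean at most $\epsilon$.

**Corollary A.1.** *If $J_\alpha(\pi,r)$ is finite, then*

$$
\min_{r'\in R^{\alpha,\epsilon}_r(\pi)}\mathbb E_\pi\Big[\sum_{t=1}^T r'(s_t,a_t)\Big]=J_\alpha(\pi,r)-\epsilon.
$$

*Proof.* For $r'$ in the set, $q=e^{(r-r'-c_{r'})/\alpha}$ is a policy, and $r'=\alpha(r/\alpha-\log q)-c_{r'}$. By Theorem 4.1, the first term has expected return at least $J_\alpha(\pi,r)$. The second subtracts at most $\epsilon$. Equality holds for $r'=r-\alpha\log\pi-\epsilon/T$, which lies in the set because $c_{r'}\equiv\epsilon/T$. $\square$

This is the finite-horizon form of the policy-entropy identity in [6, Table 1], where $da$ is the uniform distribution. With $\alpha=1$, it gives the equivalence in [2, Theorem 4.1] without assuming full support. The statement printed there omits the constant $-\epsilon$, which does not affect the optimal policies.
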